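\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsthm,amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Omc}{\mathcal{O}}
\newcommand{\Rmc}{\mathcal{R}}
\newcommand{\Fmc}{\mathcal{F}}
\newcommand{\Tmc}{\mathcal{T}}
\newcommand{\ALC}{\ensuremath{\mathcal{ALC}}}
\newcommand{\EL}{\ensuremath{\mathcal{E\!L}}}
\newcommand{\sub}{\mathsf{sub}}
\newcommand{\Up}{\mathsf{UpCov}}
\newcommand{\Down}{\mathsf{DownCov}}
\newcommand{\Inf}{\mathsf{Inf}}
\newcommand{\IIC}{\mathsf{IIC}}
\newcommand{\mis}{\mathsf{mis}}
\newcommand{\Ex}{\mathbb{E}}

\title{Damaging Ontologies via Random Axiom Weakening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

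\begin{abstract}
An inconsistent ontology can be repaired by repeatedly selecting an axiom from a conflict, that is, a minimal inconsistent subset, and replacing it with a random weakening. Troquard et al.\ found experimentally that this keeps more of the class hierarchy than removing the selected axioms. They left open the effect of the number $k$ of conflicts sampled for each selection.
We show that in the worst case weakening is far more destructive than removal. We construct \ALC{} ontologies with a single conflict, of three axioms, on which removal keeps the whole hierarchy, while uniform weakening relative to the original ontology loses, with probability $1-\varepsilon$, all of the linearly many strict subsumptions between concept names. This holds for every memoryless rule that selects from the conflicts and respects their symmetries.
We then determine the worst-case expected number of correct axioms altered per faulty axiom, for ontologies with $n$ axioms and uniform tie-breaking, counting the iterations in which conflicts have bounded size. For weakening, when faulty axioms become harmless after a bounded expected number of steps, it is $\Theta(n^{1-1/k})$ for every $k$ and every symmetric sampler. For removal with uniformly sampled conflicts, it is $\Theta((\log n/\log\log n)^{1-1/k})$ for fixed $k$, and $O(\log n)$ for all $k$.
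\end{abstract}

\section{Introduction}

A few faulty additions can make a large and otherwise correct ontology inconsistent. A repair tool then has to change some axioms, and it usually decides which ones by inspecting the minimal inconsistent subsets, which we call \emph{conflicts}. Conflicts contain correct axioms too, so some correct knowledge is likely to be lost. One would like to know how much.

The classical remedy is to remove the selected axioms~\cite{Reiter,ScCo}. Troquard, Confalonieri, Galliani, Pe\~naloza, Porello, and Kutz~\cite{Troquard} proposed to weaken them instead, by random applications of refinement operators computed from a consistent reference ontology. Their main selection rule samples $k$ conflicts and returns an axiom that occurs most often in them. From experiments with $k$ equal to a tenth of the ontology size, they concluded that weakening retains more information than removal when the problematic axioms are reliably identified. They named the effect of varying $k$ as the next thing to study. Later work proved almost sure termination~\cite{Termination} and extended the operators~\cite{Irresistible,Bernard}. To our knowledge, the quality of the output has been examined only by experiment.

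We show that the observed advantage cannot be turned into a guarantee, even when all conflicts are known exactly. In our example there is one conflict, and deleting any of its three axioms restores consistency without changing the class hierarchy. Under random weakening, the conflict moves from axiom to axiom. With probability $1-\varepsilon$ it stays unique, never has more than four members, and erases every strict subsumption between concept names before it disappears (Theorem~\ref{th:single}).

We also settle the worst-case dependence on $k$ (Theorems~\ref{th:weak} and~\ref{th:rem}). Table~\ref{tab:results} gives the bounds and their assumptions. With one sample, both methods alter a constant number of correct axioms per faulty one. Each further sample makes the worst case worse, and from $k=2$ on there is an exponential gap between the two methods, in favour of removal.

\begin{table}[t]
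\centering
\begin{tabular}{l|ccc}
 & $k=1$ & fixed $k\ge2$ & $k=\lceil n/10\rceil$\\
\hline
weakening, any neutral sampler & $\Theta(1)$ & $\Theta(n^{1-1/k})$ & $\Theta(n)$\\
removal, uniform sampler & $\Theta(1)$ & $\Theta\big((\log n/\log\log n)^{1-1/k}\big)$ & $\Theta(\log n)$
\end{tabular}
\caption{Worst-case expected number of correct axioms altered per faulty axiom, with $n$ axioms, $k$ independent samples and uniform tie-breaking. Input conflicts have bounded size. For weakening, we count only the iterations in which this bound still holds, and we assume that each faulty axiom becomes a consequence of the reference ontology after a bounded expected number of weakenings. Neutral samplers are those that respect the symmetries of the conflicts (Definition~\ref{def:rules}).}
\label{tab:results}
\end{table}

After recalling the operators and the algorithms, we present the single-conflict example and identify two features of the algorithm on which it depends. We then prove the bounds on sampling, and finish with related work and open questions. Three technical lemmas are proved in the appendix.

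\section{Preliminaries}

We assume familiarity with \ALC. An \emph{ontology} is a finite set of concept inclusions (GCIs) $C\sqsubseteq D$ and assertions $C(a)$, with concepts in negation normal form ($\mathsf{nnf}$). Its GCIs form its \emph{TBox}. A consistent ontology entails the same subsumptions as its TBox, because models of a TBox are closed under disjoint union. We write $\sqsubseteq_\Rmc$ and $\sqsubset_\Rmc$ for subsumption and strict subsumption with respect to an ontology $\Rmc$. The set $\sub(\Rmc)$ consists of $\top$, $\bot$, and the subconcepts of the GCIs in $\Rmc$.\footnote{Our results are unchanged if the subconcepts of assertions are included as well.}

\begin{definition}[\cite{Troquard}]
Fix a consistent \emph{reference ontology} $\Rmc$. The \emph{covers} of a concept $C$ are
\begin{align*}
\Up(C)&=\{D\in\sub(\Rmc)\mid C\sqsubseteq_\Rmc D\text{, and no }D'\in\sub(\Rmc)\text{ has }C\sqsubset_\Rmc D'\sqsubset_\Rmc D\},\\
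\Down(C)&=\{D\in\sub(\Rmc)\mid D\sqsubseteq_\Rmc C\text{, and no }D'\in\sub(\Rmc)\text{ has }D\sqsubset_\Rmc D'\sqsubset_\Rmc C\}.
\end{align*}
The set $\gamma(C)$ of \emph{generalisations} of $C$ consists of
\begin{itemize}
\item the members of $\Up(C)$;
\item if $C=\neg A$, the concepts $\mathsf{nnf}(\neg D)$ with $D\in\Down(A)$;
\item if the outermost constructor of $C$ is $\sqcap$, $\sqcup$, $\exists$ or $\forall$, the results of replacing one immediate subconcept $C'$ with a member of $\gamma(C')$.
\end{itemize}
The set $\rho(C)$ of \emph{specialisations} is defined in the same way, with the two covers exchanged. The \emph{weakenings} of $C\sqsubseteq D$ are the GCIs $C'\sqsubseteq D'$ with $C'\in\rho(C)$ and $D'\in\gamma(D)$. Those of $C(a)$ are the assertions $C'(a)$ with $C'\in\gamma(C)$.
\end{definition}

With respect to $\Rmc$, every generalisation of $C$ subsumes $C$ and every specialisation is subsumed by $C$~\cite{Troquard}. Hence all weakenings of a consequence of $\Rmc$ are consequences of $\Rmc$.

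The two algorithms of~\cite{Troquard} run as long as the current ontology is inconsistent, and select one axiom in each iteration. \emph{Removal} deletes it. \emph{Weakening} replaces it with a random weakening, always computed from the same reference ontology. The distributions are left open in~\cite{Troquard}. Throughout, we draw the weakening uniformly, so the two sides of a GCI are refined independently. For the selection we use the following notions.

\begin{definition}\label{def:rules}
A \emph{rule} assigns to each inconsistent ontology a probability distribution on the axioms that occur in its conflicts. A \emph{sampler} assigns to it a distribution on its conflicts. Every call uses fresh randomness. A rule or sampler is \emph{neutral} if its distribution is invariant under all permutations of the axioms of the ontology that map conflicts to conflicts.

Given a sampler, the rule $\mis_k$ draws $k$ conflicts independently and selects uniformly among the axioms that occur in the largest number of these samples.
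\end{definition}

The \emph{uniform} sampler is neutral. So is the \emph{random-order} sampler, which shuffles the axioms, takes the shortest inconsistent prefix, and goes through it in order, dropping each axiom that is not needed for inconsistency. With a neutral sampler, $\mis_k$ is a neutral rule. Other neutral rules, given uniform tie-breaking, select an axiom that lies in the most conflicts, in the fewest maximal consistent subsets, or in a smallest set that meets all conflicts.

Let $\Inf(\Omc)$ be the set of subsumptions between concept names entailed by $\Omc$. Repairs are compared in~\cite{Troquard} by the \emph{inferable information content}
\[
\IIC(\Omc_1,\Omc_2)=\frac{|\Inf(\Omc_1)\setminus\Inf(\Omc_2)|}{|\Inf(\Omc_1)\setminus\Inf(\Omc_2)|+|\Inf(\Omc_2)\setminus\Inf(\Omc_1)|}\enspace,
\]
with $0/0$ read as $1/2$. The experiments there add axioms to a consistent ontology, which then serves as the reference. We adopt this setting.

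\begin{definition}
An \emph{instance} is an inconsistent ontology $\Omc$ partitioned into a consistent reference ontology $\Rmc$ and a set $\Fmc$ of \emph{faulty} axioms. We write $n$ for the number of axioms in $\Omc$ and $\tau$ for the number in $\Fmc$.

The \emph{damage} of a run is the number of axioms of $\Rmc$ that it alters, that is, deletes or replaces with a different axiom. The \emph{$d$-damage} counts only those first altered in an iteration in which every conflict has at most $d$ axioms.

The \emph{latency} of an instance is the maximum, over $\varphi\in\Fmc$, of the expected number of successive random weakenings that turn $\varphi$ into a consequence of $\Rmc$.
\end{definition}

Removal creates no conflicts. So if the conflicts of $\Omc$ have at most $d$ axioms, the damage and the $d$-damage of removal coincide.

\section{Propagating a Conflict}

\begin{theorem}\label{th:single}
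For all $m\ge1$ and $0<\varepsilon<1$ there is an \ALC{} instance with $O(m/\varepsilon)$ axioms of constant size, one faulty axiom, and a single conflict, of size three, such that $\Rmc$ entails exactly $m$ strict subsumptions between concept names and the following hold for every neutral rule.
\begin{enumerate}
\item Removal deletes one axiom, and its output $\Omc_{\mathrm{rem}}$ satisfies $\Inf(\Omc_{\mathrm{rem}})=\Inf(\Rmc)$.
\item With probability at least $1-\varepsilon$, weakening meets exactly one conflict, of size at most four, in every iteration, and its output $\Omc_{\mathrm{weak}}$ entails no strict subsumption between concept names. In this case $\IIC(\Omc_{\mathrm{weak}},\Omc_{\mathrm{rem}})=0$.
\end{enumerate}
\end{theorem}

We describe a slightly more general family, which the next section also uses. We determine the relevant refinements (Lemma~\ref{lem:ref}) and the conflicts along the intended runs (Lemma~\ref{lem:conf}), and then show that the algorithm rarely leaves these runs (Lemma~\ref{lem:ideal}).

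Fix $m,\tau\ge1$ and $M\ge2$. We use concept names $P,Q,B_0,\dots,B_{m+1},Y_1,\dots,Y_M$ and role names $r,s_0,\dots,s_m$. Let $N=(\neg P\sqcup\neg Q)\sqcup B_0$, and for $1\le l\le M$ and $0\le j\le m$ let
\begin{align*}
E^l&=\exists r.Y_l, & L^l&=P\sqcup E^l, & W^l&=(P\sqcap\neg B_0)\sqcap E^l,\\
G_j^l&=\exists s_j.Y_l, & V^l&=Q\sqcap E^l, & D_j^l&=\neg B_{j+1}\sqcup(N\sqcap G_j^l).
\end{align*}
An omitted superscript stands for $1$. The TBox $\Tmc$ consists of the GCIs
\[
\beta_0\colon\ Q\sqcap L\sqsubseteq B_0,\qquad\qquad \beta_j\colon\ L\sqsubseteq B_j\quad(1\le j\le m),
\]
and the \emph{auxiliary} GCIs
\begin{gather*}
B_j\sqcap B_{j+1}\sqsubseteq G_j,\qquad D_j\sqsubseteq\top\qquad(0\le j\le m),\\
W\sqsubseteq\top,\qquad V\sqsubseteq\top,\qquad Y_1\sqsubseteq Y_2,\ \dots,\ Y_{M-1}\sqsubseteq Y_M,\ Y_M\sqsubseteq Y_1.
\end{gather*}
Let $\Rmc=\Tmc\cup\{W(a_1),\dots,W(a_\tau)\}$. The faulty axioms are $V(a_1),\dots,V(a_\tau)$ in the \emph{slow} instance, and $Q(a_1),\dots,Q(a_\tau)$ in the \emph{fast} instance. Both have $n=3m+M+2\tau+5$ axioms.

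The idea is as follows. In the reference ontology, $\beta_0$ makes $N$ equivalent to $\top$, and so $D_j$ generalises $B_j$. The assertions, however, make $N$ false at the individuals, where $D_j$ therefore means $\neg B_{j+1}$. Replacing $B_j$ with $D_j$ in $\beta_j$ thus resolves one conflict and opens another with $\beta_{j+1}$. The equivalent names $Y_l$ keep the rest of the conflict in place. We call $L^l$, $Q\sqcap L^l$, $W^l$, $V^l$ and $D_j^l$ \emph{padded}. The $M$ \emph{variants} of a padded concept are obtained by letting $l$ range over $1,\dots,M$.

\begin{lemma}\label{lem:ref}
With reference ontology $\Rmc$:
\begin{enumerate}
\item $\gamma(B_j)=\{B_j,D_j\}$ for $0\le j\le m$, and $\gamma(Q)=\{Q,N,\top\}$;
\item each of $\rho(L^l)$, $\rho(Q\sqcap L^l)$, $\gamma(W^l)$, $\gamma(V^l)$ and $\gamma(D_j^l)$ consists of the $M$ variants of its argument and at most $500$ other concepts.
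\end{enumerate}
\end{lemma}
The proof is a calculation of covers, given in the appendix.

\begin{definition}
For $0\le j\le m+1$, an ontology is \emph{regular of stage $j$} if it arises from the slow or the fast instance by
\begin{itemize}
\item replacing the right-hand side $B_i$ of $\beta_i$ with $D_i$, for all $i<j$;
\item changing superscripts arbitrarily in $\beta_0,\dots,\beta_m$ and in the assertions; and
\item replacing any number of assertions $Q(a)$ with $N(a)$ or $\top(a)$.
\end{itemize}
We keep the name $\beta_i$ for the modified GCI. An individual is \emph{active} unless the last kind of replacement was applied to it. The \emph{core} is $\{\beta_0\}$ if $j=0$, and $\{\beta_{j-1},\beta_j\}$ if $1\le j\le m$.
\end{definition}

\begin{lemma}\label{lem:conf}
Consider a regular ontology of stage $j$.
\begin{enumerate}
\item If $j=m+1$, it is consistent. Otherwise it has exactly one conflict for each active individual $a$, consisting of the core and the two assertions about $a$, and no other conflicts.
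\item Apart from the trivial ones and those among $Y_1,\dots,Y_M$, the subsumptions between concept names entailed by its TBox are exactly $P\sqsubseteq B_i$ for $\max(j,1)\le i\le m$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The assertions about an active individual $a$ force $P$, $Q$ and $\neg B_0$ at $a$. This contradicts $\beta_0$ if $j=0$. If $1\le j\le m$, then $\beta_{j-1}$ forces $\neg B_j$ at $a$, since $N$ is false there, while $\beta_j$ forces $B_j$. So the listed sets are inconsistent. None contains another, so it remains to give a model for any subset $S$ that contains none of them.

The domain consists of the individuals and an element $u$, which satisfies all $Y_l$, satisfies no other name, and has no successors. All GCIs hold at $u$. Each individual $a$ satisfies no $Y_l$ and is linked to $u$ by every role. Then all $E^l$, $L^l$ and $G_i^l$ are true at $a$, and the auxiliary GCIs hold there. For $i<j$, the GCI $\beta_i$ holds at $a$ whenever $N$ or $\neg B_{i+1}$ does. We fix the other names at $a$ by the first case that applies.
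\begin{itemize}
\item If $a$ is inactive or its faulty assertion is not in $S$, make $Q$ and $B_0$ false, and $P$ and all other $B_i$ true.
\item If its assertion $W^l(a)$ is not in $S$, make $P$, $Q$ and all $B_i$ true.
\item Otherwise $j=m+1$, or $S$ lacks a member of the core. Put $e=j$ if $j=m+1$ or $\beta_j\notin S$. In the remaining case $j\ge1$ and $\beta_{j-1}\notin S$, and we put $e=j-1$. Make $B_0,\dots,B_e$ false, and $P$, $Q$ and all other $B_i$ true.
\end{itemize}
In the first two cases $N$ is true at $a$, and all GCIs hold there. In the third, each $\beta_i\in S$ with $i<j$ has $i+1\le e$, and each $\beta_i\in S$ with $i\ge j$ has $i>e$, so these GCIs hold at $a$. The assertions in $S$ hold in all three cases.

(2) The listed subsumptions are clearly entailed. Given a name $A$, take $u$ as above and one more element, linked to $u$ by all $s_i$ but not by $r$. Let it satisfy $A$ and only those names that are claimed to subsume $A$. It satisfies $L^l$ only if $A=P$, and it does not satisfy both $P$ and $Q$. Hence it satisfies $N$, all $D_i^l$, and all GCIs.
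\end{proof}

In particular, $\Rmc$ is a maximal consistent subset of either instance.

An \emph{ideal run} is defined like a run of weakening, except that each refinement of a padded concept is drawn uniformly from its variants. By Lemmas~\ref{lem:ref} and~\ref{lem:conf}, an ideal run visits only regular ontologies. At stage $j$, selecting $\beta_j$ advances the stage with probability $1/2$. Selecting $Q(a)$ deactivates $a$ with probability $2/3$. All other outcomes change at most some superscripts.

\begin{lemma}\label{lem:ideal}
Suppose that, for every $j$, the rule selects $\beta_j$ with probability at least $1/4$ whenever the ideal run is at an inconsistent ontology of stage $j$. Then the ideal run has expected length at most $8(m+1)$. It can be coupled with the actual run so that the two coincide with probability at least $1-8000(m+1)/M$.
\end{lemma}
\begin{proof}
Each ideal iteration advances the stage with probability at least $1/8$, and there are at most $m+1$ advances. This gives the first claim. An iteration refines at most two padded concepts. By Lemma~\ref{lem:ref}, each actual refinement of this kind is a variant with probability at least $1-500/M$, and in that case it is a uniform variant. So the runs can be coupled to separate with probability at most $1000/M$ in each iteration. Summing over the iterations of the ideal run gives the second claim.
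\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:single}]
Take the slow instance with $\tau=1$ and $M=\lceil8000(m+1)/\varepsilon\rceil$. By Lemma~\ref{lem:conf}, its only conflict is $\{W(a_1),V(a_1),\beta_0\}$, and the strict subsumptions in $\Inf(\Rmc)$ are $P\sqsubseteq B_1,\dots,P\sqsubseteq B_m$. All of $\Inf(\Rmc)$ follows from GCIs outside the conflict, which proves item~1.

In the ideal run, $a_1$ stays active. Before stage $m+1$ there is thus exactly one conflict, with at most four axioms. A neutral rule is uniform on it, so Lemma~\ref{lem:ideal} applies. The ideal run almost surely ends, and it can end only at stage $m+1$. Item~2 now follows from Lemma~\ref{lem:conf}.2.
\end{proof}

The general algorithm of~\cite{Troquard} takes a random maximal consistent subset as its reference. Our ontology has three such subsets. Two of them have the TBox $\Tmc$ and hence induce the same operators as $\Rmc$. If the reference is chosen uniformly, the expected value of $\IIC(\Omc_{\mathrm{weak}},\Omc_{\mathrm{rem}})$ is therefore still at most $1/3+\varepsilon$.

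The example depends on two features of the algorithm. First, a weakening may rely on a reference axiom, here $\beta_0$, that has already been given up. Second, the selection starts afresh after every step. To remove the second feature, let \emph{persistent weakening} proceed as follows on the current ontology $\Omc'$. It takes out the selected axiom $\varphi$, weakens it repeatedly, and inserts the first result that adds no conflict to $\Omc'\setminus\{\varphi\}$. If a prescribed number of steps yields no such result, it inserts nothing.

\begin{proposition}\label{prop:features}
\leavevmode
\begin{enumerate}
\item Suppose that in a run every new axiom is entailed by the axiom it replaces alone, and that every iteration meets exactly one conflict, of size at most $d$. Then the damage is at most $d$.
\item For a rule that depends only on the set of conflicts, persistent weakening can be coupled with removal so that its output always contains that of removal. Its $\IIC$ against removal is then at least $1/2$.
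\end{enumerate}
\end{proposition}
\begin{proof}
(1) Identify each axiom with its replacement. A conflict of the next iteration is then inconsistent in the present one, so it contains the present conflict. The conflicts thus form an increasing chain, whose union has at most $d$ members and contains every selected axiom.

(2) By induction, the ontology held by persistent weakening contains the one held by removal and has the same conflicts. Indeed, both can then select the same $\varphi$, after which both have exactly those earlier conflicts that avoid $\varphi$.
\end{proof}

\section{Sampling Conflicts}

The faulty axiom in Theorem~\ref{th:single} takes many steps to become harmless. We now show that, once $k\ge2$, the rule $\mis_k$ can do polynomial damage per faulty axiom even at constant latency.

\begin{theorem}\label{th:weak}
Consider weakening with the rule $\mis_k$, where $k\ge1$ may depend on $n$.
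\begin{enumerate}
\item For every sampler and every instance of latency at most $\lambda$, the expected $d$-damage is at most $\min(n,\,d\lambda\tau^k)$.
\item For all sufficiently large $n$ and $1\le\tau\le n/4$ there is an \ALC{} instance with axioms of constant size, conflicts of size three, and latency $3/2$, on which the expected $4$-damage is $\Omega(\min(n,\,\tau^k/k))$ for every $k$ and every neutral sampler.
\item Fix $d\ge4$, $\lambda\ge3/2$ and a neutral sampler. Over instances with $n$ axioms, conflicts of size at most $d$, and latency at most $\lambda$, the worst-case expected $d$-damage per faulty axiom is $\Theta(n^{1-1/k})$, with constants independent of $k$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:rem}
Fix $d\ge3$. Consider removal with the rule $\mis_k$ on instances with $n$ axioms whose conflicts have size at most $d$. The worst-case expected damage per faulty axiom is
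\begin{enumerate}
\item $\Theta\big((\log n/\log\log n)^{1-1/k}\big)$ for the uniform sampler and fixed $k$;
\item $O(\log n)$ for the uniform sampler, with a constant independent of $k$, and $\Theta(\log n)$ if $k=\lceil n/10\rceil$;
\item $\Theta(1)$ for the random-order sampler and fixed $k$.
\end{enumerate}
\end{theorem}

We prepare the proofs with three lemmas. Write $p_\varphi$ for the probability that one sample in the current iteration contains $\varphi$. If all conflicts have size at most $d$, then $\sum_\varphi p_\varphi\le d$.

\begin{lemma}\label{lem:hit}
Suppose that all conflicts have size at most $d$ and meet a set $S$ of at most $\tau$ axioms. Then $\mis_k$ selects any given $\varphi$ with probability at least $p_\varphi^k/d$, and a member of $S$ with probability at least $\tau^{1-k}/d$. Given that the samples are pairwise disjoint, it selects a member of $S$ with probability at least $1/d$.
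\end{lemma}
\begin{proof}
An axiom that occurs in all samples is one of at most $d$ most frequent axioms. This gives the first bound. Since $\sum_{\varphi\in S}p_\varphi\ge1$, convexity gives $\sum_{\varphi\in S}p_\varphi^k\ge\tau^{1-k}$. If the samples are disjoint, their at most $kd$ axioms all tie, and at least $k$ of them are in $S$.
\end{proof}

The next two lemmas are proved in the appendix. The first replaces the greedy choice in the classical analysis of set cover. The second drives the lower bounds.

\begin{lemma}\label{lem:light}
Under the assumptions of Lemma~\ref{lem:hit}, let $\theta=1/(256d\tau)$. For every $k$, the probability is less than $1/2$ that $\mis_k$ selects an axiom $\varphi\notin S$ that has $p_\varphi\le\theta$ and occurs in at least two samples.
\end{lemma}

\begin{lemma}\label{lem:race}
Consider a random process with a counter $t$, initially $\tau$. Each step is an advance, a decrement of $t$, or idle. The process stops when $t=0$ or after $h$ advances, and it does so almost surely. Suppose that, given any history, the probability of a decrement is at most $\frac43t^{1-k}$ times that of an advance. Then with probability at least $3/40$ there are at least $\min(h,\,3\tau^k/(8k))$ advances.
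\end{lemma}

We also use the following consequence of linearity of expectation. Suppose that in every iteration of some kind, determined by the history, an event has conditional probability at least $p$. If the event occurs at most $c$ times in expectation, then the expected number of iterations of that kind is at most $c/p$.

\begin{proof}[Proof of Theorem~\ref{th:weak}]
(1) Let $S$ be the set of current axioms not entailed by $\Rmc$. It meets every conflict, because $\Rmc$ is consistent. Weakenings of consequences of $\Rmc$ are again consequences. So $S$ consists of at most $\tau$ descendants of faulty axioms, and over the whole run its members are selected at most $\lambda\tau$ times in expectation. By Lemma~\ref{lem:hit}, the expected number of iterations in which all conflicts have size at most $d$ is at most $\lambda\tau\cdot d\tau^{k-1}$. The bound $n$ is trivial.

(2) Take the fast instance with $m=\lfloor n/10^6\rfloor$ and $M=n-3m-2\tau-5$. For large $n$ we have $M\ge320000(m+1)$. The latency is $3/2$ by Lemma~\ref{lem:ref}.1, since $\Rmc$ entails $N(a)$ and $\top(a)$ but not $Q(a)$.

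Consider an ideal iteration at stage $j$ with $t$ active individuals. By Lemma~\ref{lem:conf} there are $t$ conflicts, of a common size $c\in\{3,4\}$, and any two intersect exactly in the core. Exchanging the assertions about two active individuals maps conflicts to conflicts, so a neutral sampler is uniform. With probability $t^{1-k}$ all samples are equal, and then their $c$ axioms tie. Otherwise the most frequent axioms are exactly those of the core. Thus $\beta_j$ is selected with probability at least $1/c$, and the stage advances with probability at least $1/(2c)$. An individual is deactivated with probability $2t^{1-k}/(3c)$.

So Lemma~\ref{lem:ideal} applies, and so does Lemma~\ref{lem:race} with $h=m+1$. With probability at least $3/40-1/40=1/20$, the actual run is an ideal run with at least $\min(m+1,\,3\tau^k/(8k))$ advances. The advances alter distinct axioms of $\Rmc$, and all conflicts along the run have size at most four.

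(3) If $\tau\ge n^{1/k}$, then $n/\tau\le n^{1-1/k}$. Otherwise $d\lambda\tau^k/\tau\le d\lambda n^{1-1/k}$. So item~1 gives the upper bound. For the lower bound, take $\tau=\lceil2m^{1/k}\rceil$ in item~2. Then $\tau\le3m^{1/k}\le n/4$ and $\tau^k/k\ge2m$. The expected $4$-damage per faulty axiom is at least $\frac1{20}\cdot\frac{3m}{4\tau}\ge m^{1-1/k}/80$.
\end{proof}

This damage is a loss of consequences as well as of axioms. By Lemma~\ref{lem:conf}.2, every advance after the first costs one subsumption $P\sqsubseteq B_j$, while removal keeps all of $\Inf(\Rmc)$ on the same instance. For $k=\lceil n/10\rceil$, two faulty assertions already cost $\Omega(n)$ subsumptions in expectation.

\begin{proof}[Proof of Theorem~\ref{th:rem}]
We begin with the upper bounds, which we prove for the total number of iterations. The set $\Fmc$ meets every conflict, and its members are selected at most $\tau$ times. Initially there are at most $n^d$ conflicts. By Lemma~\ref{lem:hit}, for any sampler,
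\begin{equation}\label{eq:basic}
\text{if some $\tau$ axioms meet all conflicts, the expected number of iterations is at most $d\tau^k$.}
\end{equation}
This covers $k=1$.

\emph{Upper bound in item 1.} Fix $k\ge2$. Put $\Lambda=\log n/\log\log n$ and $\eta=(\log n)^{-1/(3k)}$, with $n$ so large that $\eta\le1/4$. We divide the run into phases and isolated iterations. Suppose that no phase is in progress and there are $H$ conflicts. If some set $Z$ of at most $kd$ axioms meets at least $(1-\eta)H$ of them, a \emph{phase} starts, and it lasts until at most $2\eta H$ conflicts remain. Otherwise the iteration is \emph{isolated}.

In an isolated iteration, each sample avoids the union of the earlier ones with probability at least $\eta$. So the samples are pairwise disjoint with probability at least $\eta^k$. By Lemma~\ref{lem:hit}, the expected number of isolated iterations is at most $d\tau(\log n)^{1/3}$.

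During a phase, more than $2\eta H$ conflicts remain and at most $\eta H$ of them avoid $Z$. Hence some $\varphi\in Z$ has $p_\varphi\ge1/(2kd)$, and it is deleted with probability at least $(2kd)^{-k}/d$. There are at most $kd$ deletions from $Z$ in a phase, and at most $1+d\log n/\log(1/(2\eta))=O(\Lambda)$ phases. So the phases contain $O(\Lambda)$ iterations in expectation.

The total is $O(\tau(\log n)^{1/3}+\Lambda)$, which is $O(\tau\Lambda^{1-1/k})$ if $\tau\ge\Lambda^{1/k}$. For smaller $\tau$, the same bound follows from~\eqref{eq:basic}.

\emph{Upper bound in item 2.} In a given iteration, let $x$ be the probability of selecting a member of $\Fmc$, and $y$ that of selecting an axiom with $p_\varphi>\theta$. By Lemma~\ref{lem:hit}, the samples are pairwise disjoint with probability at most $dx$. If they are not, the selected axiom occurs at least twice. Lemma~\ref{lem:light} therefore gives $(d+1)x+y\ge1/2$. Deleting an axiom with $p_\varphi>\theta$ multiplies the number of conflicts by less than $1-\theta$, so this happens at most $1+d\ln n/\theta$ times. Summing over the iterations bounds their expected number by
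\[
2(d+1)\tau+2+512\,d^2\tau\ln n .
\]

\emph{Upper bound in item 3.} Put $\delta=1/(4k^2d)$ and choose a constant $\nu$ with $(1-\delta^d)^\nu\le\delta$. Generate each random order by giving the axioms independent uniform arrival times in $[0,1]$. Suppose that there are $\nu$ pairwise disjoint conflicts. With probability at least $1-\delta$, one of them has arrived completely by time $\delta$, and then the sample contains only axioms that have arrived by that time. So $p_\varphi\le2\delta$ for every $\varphi$. Some two samples intersect with probability at most $\binom k2\sum_\varphi p_\varphi^2\le1/4$. By Lemma~\ref{lem:hit}, there are at most $4d\tau/3$ such iterations in expectation. Once no $\nu$ disjoint conflicts exist, the union of a maximal disjoint family has fewer than $d\nu$ axioms and meets all conflicts. By~\eqref{eq:basic}, at most $d(d\nu)^k$ further iterations are expected.

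\emph{Lower bounds.} A single conflict with one faulty and two correct axioms gives expected damage $2/3$. This covers item~3 and the case $k=1$. For the other cases we use levels of geometrically growing size, as in Johnson's example for the greedy algorithm~\cite{Johnson}. For integers $h\ge1$ and $K\ge2$, let $\Fmc=\{A(a_1),\dots,A(a_\tau)\}$ and
\[
\Rmc=\{A\sqsubseteq B_j\mid1\le j\le h\}\cup\{B_j\sqsubseteq\exists r_i.\bot\mid1\le j\le h,\ 1\le i\le K^j\}.
\]
These are at most $\tau+h+2K^h$ axioms, and we add tautologies to reach $n$. The conflicts are the triples $\{A(a),\,A\sqsubseteq B_j,\,B_j\sqsubseteq\exists r_i.\bot\}$. In a uniform sample, $a$ is independent of $(j,i)$. The \emph{top level} is the largest $j$ for which $A\sqsubseteq B_j$ is still present.

For item~1 with $k\ge2$, take $h=\lfloor\Lambda/3\rfloor$, $K=\lceil\log^2n\rceil$ and $\tau=\lceil2h^{1/k}\rceil$. Then $K^h\le n^{2/3+o(1)}$. Consider the modified run in which the samples of each iteration are conditioned to come from the top level $j$ and not all to have the same $i$. The condition fails with probability at most $(2k+1)/K$, and it does not affect the distribution of the individuals. If $t$ assertions remain, the modified run deletes one of them with probability $t^{1-k}/2$, and otherwise deletes $A\sqsubseteq B_j$. It thus has at most $h+\tau=o(K)$ iterations, and it can be coupled to agree with the actual run with probability $1-o(1)$. Since $\tau^k/k\ge2h$, Lemma~\ref{lem:race} gives damage at least $3h/4$ with probability at least $3/40-o(1)$. Finally, $h/\tau=\Omega(\Lambda^{1-1/k})$.

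For item~2 with $k=\lceil n/10\rceil$, take $\tau=2$, $K=4$ and $h=\lfloor\log_4n\rfloor-1$. As long as only axioms of the form $A\sqsubseteq B_j$ have been deleted, the one of the top level has $p_\varphi\ge3/4$, and every other axiom has $p_\varphi\le1/2$. Apply Hoeffding's inequality with threshold $5k/8$ to each axiom. The top-level axiom is the unique most frequent one, except with probability at most $ne^{-k/32}$. Hence all $h$ axioms $A\sqsubseteq B_j$ are deleted with probability $1-o(1)$.
\end{proof}

\section{Related Work}

The operators, both repair algorithms, the sampling heuristic and the measure $\IIC$ are taken from Troquard et al.~\cite{Troquard}, as is the device of adding tautologies to place concepts in $\sub(\Rmc)$. Confalonieri et al.\ prove almost sure termination for \ALC~\cite{Termination}. Extensions to $\mathcal{SROIQ}$ are given by Confalonieri et al.~\cite{Irresistible} and by Bernard, Kutz and Troquard~\cite{Bernard}, who also report further experiments. Our results concern the worst case and do not contradict measurements on real ontologies.

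The closest earlier negative results that we know are due to Baader, Kriegel, Nuradiansyah and Pe\~naloza~\cite{Gentle}. They show that weakening an axiom can give rise to new justifications of an unwanted consequence, and that their modified gentle repair algorithm has runs of exponential length. In their example one axiom is weakened over and over, by suitably chosen steps. Our bounds concern the number of different axioms lost under random steps. Their framework also requires each new axiom to follow from the old one alone, which by Proposition~\ref{prop:features} excludes the behaviour in Theorem~\ref{th:single}. Work on optimal repairs~\cite{BKKN,Kriegel} constructs repairs that preserve a maximal set of consequences, and is not concerned with the random procedure studied here.

Repair by removal computes a hitting set of the conflicts~\cite{Reiter}. Since removal never uses the partition into $\Rmc$ and $\Fmc$, the upper bounds in Theorem~\ref{th:rem} are approximation ratios for that problem. The two extremes are classical. For $k=1$ the algorithm is essentially Pitt's~\cite{Pitt}, and Lemma~\ref{lem:hit} extends the usual argument for it. Exact counting of conflicts gives the greedy algorithm, with its logarithmic ratio~\cite{Johnson,Lovasz}. We are not aware of an earlier analysis of the intermediate values of $k$.

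\section{Conclusions}

Replacing each deletion with a random weakening can turn a repair that loses no subsumption between concept names into one that loses every strict one. No neutral rule prevents this. Under the assumptions of Table~\ref{tab:results}, sampling $k$ conflicts costs $\Theta(n^{1-1/k})$ correct axioms per faulty one in the worst case, against at most $O(\log n)$ for removal. A guarantee relative to removal therefore needs something beyond a better neutral rule. Persistent weakening provides one, at the price of testing whether an axiom creates a conflict.

Two questions remain. Our lower bounds for weakening use negation and disjunction, and we do not know whether they hold for \EL{} with $\bot$. They also use a large class of equivalent concept names, and it would be useful to know the worst case when weakenings are drawn uniformly up to equivalence.

\section*{Appendix}

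\begin{proof}[Proof of Lemma~\ref{lem:ref}]
All $Y_l$ are equivalent with respect to $\Tmc$, so superscripts do not affect subsumption or covers. We write $Y$ for any $Y_l$, and treat $P$, $Q$, $E$, $Y$, the $B_j$ and the $G_j$ as propositional variables. Call a valuation \emph{admissible} if it satisfies
\[
Q\wedge L\to B_0,\qquad L\to B_j\ \ (1\le j\le m),\qquad B_j\wedge B_{j+1}\to G_j\ \ (0\le j\le m),
\]
where $L=P\vee E$. Every element of a model of $\Tmc$ has an admissible valuation. Conversely, every admissible valuation occurs in a model with two elements. One satisfies only the $Y_l$ and has no successors. The other has the prescribed names, and is linked to the first by $r$ if $E$ is true and by $s_j$ if $G_j$ is true. Subsumption between the concepts below is therefore implication over admissible valuations. Note that $N$ is true in all of them.

The set $\sub(\Rmc)$ consists of the $Y_l$, the sixteen \emph{fixed} concepts
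\[
\top,\ \bot,\ P,\ Q,\ \neg P,\ \neg Q,\ \neg B_0,\ \neg P\sqcup\neg Q,\ N,\ E,\ L,\ Q\sqcap L,\ P\sqcap\neg B_0,\ W,\ V,\ B_{m+1},
\]
and, for $0\le j\le m$, the six concepts of \emph{block} $j$:
\[
B_j,\quad \neg B_{j+1},\quad B_j\sqcap B_{j+1},\quad G_j,\quad N\sqcap G_j,\quad D_j .
\]

(1) The valuation in which only $B_j$ is true is admissible, and so is the one in which every variable is true. A member of $\sub(\Rmc)$ that holds in both is $B_j$, $N$, $\top$, or some $D_i$. For $i\ne j$, make $B_j$, $B_{i+1}$ and all $G_{i'}$ with $i'\neq i$ true, and everything else false. This valuation is admissible and falsifies $D_i$. So only $B_j$, $D_j$, $N$ and $\top$ can subsume $B_j$. We have $B_j\sqsubseteq_\Rmc D_j$ by the constraint $B_j\wedge B_{j+1}\to G_j$. Moreover, $D_j$ holds when all variables are false, and fails when only $B_{j+1}$ is true. Hence $B_j\sqsubset_\Rmc D_j\sqsubset_\Rmc\top$, and $\gamma(B_j)=\Up(B_j)=\{B_j,D_j\}$.

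In the same way, a subsumer of $Q$ is $Q$, $N$, $\top$ or some $D_i$. Making only $Q$ and $B_{i+1}$ true excludes $D_i$. So $\gamma(Q)=\{Q,N,\top\}$.

(2) Each concept of block $j$ is a function of $B_j,B_{j+1},G_j$. It takes both truth values on the assignments to these variables that satisfy $B_j\wedge B_{j+1}\to G_j$. Take such an assignment for one block, or for each of two blocks at distance at least two. It extends to an admissible valuation with $P$ and $E$ false and with any values of $Q$ and $Y$: make all remaining $G_i$ true. We use this observation to bound the covers.
\begin{itemize}
\item Each of $B_i$, $\neg B_i$, $G_i$, $N\sqcap G_i$ and $D_i$ is a non-constant function of the variables of one block. So it is incomparable with $Y$ and with all concepts in blocks at distance at least two from that block. Its covers have at most $16+3\cdot6=34$ members.
\item Each of $Q$, $\neg P$, $\neg Q$, $\neg P\sqcup\neg Q$ and $N$ is true when $P$ and $E$ are false and $Q$ is chosen suitably. So its upward cover contains only fixed concepts.
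\item Each of $P$, $Q$, $E$, $L$ and $Q\sqcap L$ is false when $P$, $Q$ and $E$ are false. So its downward cover contains only fixed concepts.
\item Each of $P$, $E$, $P\sqcap\neg B_0$, $W$ and $V$ is satisfiable, is not subsumed by $Y$, and is strictly subsumed by $L$. For $1\le j\le m-1$, the concept $\neg B_{j+1}$ is disjoint from $L$, and the other five concepts of block $j$ strictly subsume $L$. So its upward cover lies within the fixed concepts and the blocks $0$ and $m$.
\item Both covers of $Y_l$ contain $Y_1,\dots,Y_M$, and otherwise only fixed concepts.
\end{itemize}
This list includes every cover used in computing the five sets in the lemma. Each computation uses at most thirteen covers. The maximum is reached for $D_j^l$, which has ten positions when a negated name counts as one, and whose three negated names use two covers each. Every member of a cover yields one refinement. Exactly one of the covers is that of $Y_l$, and its members $Y_1,\dots,Y_M$ yield the variants. There are at most $13\cdot34<500$ other refinements.
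\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:light}]
Put $q=1/(2\tau)$, and assign each conflict to one member of $S$ that it contains. If the conflicts assigned to an axiom have total probability $w$, we can use extra randomness to form $\lfloor w/q\rfloor$ disjoint events of probability $q$ within them. Altogether this gives at least $1/q-\tau=\tau$ events, of which we keep $\tau$ and call them \emph{colours}. Thus each sample independently receives at most one colour, each colour has probability $q$, and all samples of one colour contain the same member of $S$.

Fix $2\le s\le k$, and let $U$ range over the $s$-element subsets of $\{1,\dots,k\}$. Put $f_U=0$ if some colour occurs more than $s$ times among the samples outside $U$. Otherwise put $f_U=1/(1+b)$, where $b$ colours occur exactly $s$ times outside $U$. The variable $f_U$ is independent of the samples in $U$ and of their colours.

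Suppose that $\varphi\notin S$ is a most frequent axiom and occurs exactly in the samples in $U$. Then no colour occurs more than $s$ times. The colours that occur $s$ times belong to distinct members of $S$, since otherwise one member would occur at least $2s$ times. These members tie with $\varphi$. So, given the samples and their colours, $\varphi$ is selected with probability at most $f_U$. Let $\pi_s$ be the probability of selecting some $\varphi\notin S$ with $p_\varphi\le\theta$ and exactly $s$ occurrences. By independence,
\[
\pi_s\le\sum_U\ \sum_{\varphi\colon p_\varphi\le\theta}p_\varphi^s\,\Ex f_U\le d\,\theta^{s-1}\sum_U\Ex f_U .
\]

To bound the last sum, fix an outcome, and let $J$ be the number of colours that occur at least $s$ times. Suppose that all samples in $U$ have the same colour and $f_U>0$. That colour occurs between $s$ and $2s$ times, and each of the other $J-1$ colours occurs exactly $s$ times outside $U$. So $f_U\le1/J$, and there are at most $J\binom{2s}{s}$ such sets $U$. The sum of $f_U$ over the monochromatic sets $U$ is therefore at most $4^s$. A given $U$ is monochromatic with probability $\tau q^s$, independently of $f_U$. Taking expectations gives $\tau q^s\sum_U\Ex f_U\le4^s$. Hence
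\[
\pi_s\le\frac{d\,\theta^{s-1}4^s}{\tau q^s}=8d\,(8\tau\theta)^{s-1}=\frac{8d}{(32d)^{s-1}},
\qquad\text{and}\qquad
\sum_{s\ge2}\pi_s\le\frac{8d}{32d-1}<\frac12 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:race}]
Put $\mu_t=\frac34t^{k-1}$. A step at counter value $t$ that is not idle is a decrement with conditional probability at most $1/(1+\mu_t)$. Decide each such step by comparing this probability with the next entry of a sequence of independent uniform variables in $[0,1]$, using a separate sequence for each $t$. Let $X_t$ be the number of entries in sequence $t$ before the first one below $1/(1+\mu_t)$. Then the number of advances is at least $\min(h,X)$, where $X=X_1+\dots+X_\tau$.

The $X_t$ are independent geometric variables with mean $\mu_t$ and variance $\mu_t+\mu_t^2$. Their total mean $\mu$ satisfies $\mu\ge3/4$ and $\mu\ge3\tau^k/(4k)$. Thus $\Ex X^2\le2\mu^2+\mu\le\frac{10}{3}\mu^2$. The Paley--Zygmund inequality gives $\Pr[X\ge\mu/2]\ge\mu^2/(4\,\Ex X^2)\ge3/40$.
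\end{proof}

\end{document}
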